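# Spectral Factor Analysis Beyond the Resolution of the Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals of side $N$ are usually taken to reveal their power spectrum only at resolution $1/N$, however many are available. We show that for non-Gaussian sources this limit can be exceeded by any power of $N$, and we determine the cost. Each signal is a random linear combination of unknown $d$-dimensional sources. The sources have generic Fourier phases and arbitrary spectra, bounded above and below, at resolution $1/M$, where $M\sim N^\mu$. For non-integer $\mu>1$, the critical number of signals is $(M/N)^{d(\lfloor\mu\rfloor+2)}$. Above this threshold, a nonzero cumulant of order $\lfloor\mu\rfloor+2$ suffices to recover the number of sources and every source spectrum. Below it, there are such sources for which no estimator improves on a constant guess.

## I. Introduction

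Power spectra must often be estimated from many short signals whose distributions differ. Motivated by noise patches in cryo-electron microscopy, Andén and Singer [1] proposed the model

$$X_s=\sum_{l=1}^r a_{s,l}Z_{s,l},\qquad s=1,\dots,n. \tag{1}$$

Here the $Z_{s,l}$ are independent copies of $r$ linear fields with unknown spectra $P_1,\dots,P_r$, and the $a_{s,l}$ are random gains. Each signal is observed on a cube of side $N$. They estimate the covariance of the conditional spectra $\sum_l a_{s,l}^2P_l$ with entrywise error $O(n^{-1/2}+N^{-1/2})$ and use it to approximate the span of the $P_l$.

The second error term does not decrease with $n$. Some such term is unavoidable for methods based on autocovariances, since the window contains no pair of samples at a longer lag. This applies to multitaper estimation [2], [3] and to structured covariance estimation [4], [5]. Sparse super-resolution [6] avoids it by assuming that the spectrum has fewer parameters than the window has lags.

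In this work, we ask what resolution is possible without smoothness or sparsity. Let the spectra be given on a grid of $M^d$ frequencies, with $M\sim N^\mu$ and $\mu>1$ not an integer. For generic Fourier phases, we find a sharp transition at

$$n^*=(M/N)^{dk},\qquad k=\lfloor\mu\rfloor+2. \tag{2}$$

Above it, the individual spectra $P_l$ are recovered, even if all sources have the same autocovariances inside the window. Thus about $N^{3d}$ signals square the resolution and about $N^{8d}$ cube it. If the $k$th cumulant vanishes, a higher order takes its place, so every non-Gaussian source with exponential tails is resolved from polynomially many signals. The matching lower bound holds for innovations with a sufficiently large Gaussian part.

Cumulants have long been used to identify non-Gaussian filters from records longer than the filter [7], [8]. They also extend the aperture of sensor arrays [9] and identify more independent components than there are sensors [10], [11]. For a noiseless tensor of order $k$ in dimension $p$ with independent random components, recent algorithms approach the rank $p^{k-1}$ [12]. Closest in spirit is the work of Bendory et al. [13], who square the resolution in multi-reference alignment using the bispectrum and anticipate further gains from higher orders. Their analysis concerns identifiability at fixed signal length.

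These results do not apply to (1). The gains make the components dependent, and their contribution to the cumulants can far exceed the one we seek. Moreover, the mixing vectors are overlapping pieces of the same kernels, and an arbitrary spectrum can make them strongly correlated at any distance.

Section II defines the sources and gives an identity that removes the effect of the gains. Section III constructs the estimator and proves the upper bound. Section IV proves the lower bound.

## II. Linear Fields and Their Cumulants

### A. Fields With a Prescribed Spectrum

We represent resolution $1/M$ by working on the periodic grid $\mathbb T=\mathbb Z_M^d$, where $M$ is odd, $M/N^\mu\to1$, and $\mu>1$. The window $\Omega$ is the cube of side $N$ centered at the origin. Set

$$J=M^d,\qquad p=N^d,\qquad \epsilon=p/J.$$

Fix $B>1$. Let $\mathcal P$ be the set of all even functions $P:\mathbb T\to[1/B,B]$ with average one. This normalization fixes the scale shared by a source and its gain. Errors are measured by

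$$\mathrm{MAE}(P,P')=J^{-1}\sum_{\xi}|P[\xi]-P'[\xi]|.$$

**Definition 1.** A linear field with spectrum $P\in\mathcal P$ and generic phases is $Z[t]=\sum_{j\in\mathbb T}\psi[t-j]W[j]$, where

$$\psi[t]=\frac1J\sum_{\xi\in\mathbb T}\sqrt{P[\xi]}\,\zeta[\xi]\,e^{2\pi\mathrm i\langle\xi,t\rangle/M}. \tag{3}$$

The innovations $W[j]$ are i.i.d. with mean zero and variance one. The phases satisfy $\zeta[0]=1$ and $\zeta[-\xi]=\overline{\zeta[\xi]}$, and are otherwise independent and uniform on the unit circle.

The phases are drawn once and are unknown. Whatever their values, $\psi$ has unit norm and $Z$ has spectrum exactly $P$.

Neither non-Gaussianity nor genericity can simply be dropped. If $W$ is Gaussian, the law of $Z$ on $\Omega$ depends only on the lags in $\Omega-\Omega$. For any $W$, the kernels $(2\delta_0+\delta_h)/\sqrt5$ with $h\notin\Omega-\Omega$ all give the same law on $\Omega$, although their spectra differ.

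### B. Notation and Tools

All limits are as $N\to\infty$. Constants $c,C>0$ may depend on the fixed parameters and laws, but not on $N$ or the spectra. Put

$$\lambda=\log N,\qquad \tau=e^{-\sqrt\lambda}.$$

We write $x\lesssim y$ if $x\le\lambda^Cy$ for large $N$. Note that $N^{-c}\ll\tau^C$ and $\tau^c\ll\lambda^{-C}$. The norm $\|\cdot\|$ is Euclidean, also for tensors. The $m$th cumulant is $\kappa_m$.

We use the following standard facts [14], [15], where $G$ is a standard Gaussian vector.

1. **Gaussian concentration.** If $f$ is 1-Lipschitz, then $\mathbb P(|f(G)-\mathbb Ef(G)|>t)\le2e^{-t^2/2}$. If $\mathbb P(G\in\mathcal A)\ge1/2$, then $\mathbb P(\mathrm{dist}(G,\mathcal A)\ge t)\le e^{-t^2/2}$.
2. **Poincaré inequality.** $\mathrm{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$.
3. **Convex concentration.** A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$.
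4. **Transport inequality.** Any law $\pi$ can be coupled with $G$ at mean squared distance at most $2\,\mathrm{KL}(\pi\|\mathrm{Law}(G))$.
5. **Log-Sobolev inequality.** If $\pi\propto e^{-V}$ with $\nabla^2V\succeq\mathrm{Id}$, then $\mathrm{KL}(\pi'\|\pi)\le\frac12\int\|\nabla\log(d\pi'/d\pi)\|^2d\pi'$.
6. **Hypercontractivity.** If $f_m$ is the degree-$m$ Hermite component of $f$ and $\beta\ge2$, then $\|f\|_{L^\beta}^2\le\sum_m(\beta-1)^m\|f_m\|_{L^2}^2$.

A uniform phase is a Lipschitz function of a Gaussian variable. By Parseval's identity,

$$\psi\text{ is a }CJ^{-1/2}\text{-Lipschitz function of a standard Gaussian vector.} \tag{4}$$

### C. Cumulants From Differences of Moments

Let $L\ge1$, $D=\{-L,\dots,L\}^d$ and $q=|D|$. Fix an order $m\ge3$. For nonempty $S\subseteq\{2,\dots,m\}$, draw $h$ uniformly from $D$, and set $t_i=h$ for $i\in S$ and $t_i=0$ otherwise. Let $\upsilon_S$ be the law of $(t_1,\dots,t_m)$. Define a signed measure on $\mathbb T^m$ by the convolution

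$$\sigma=\mathop{\ast}_{\emptyset\ne S\subseteq\{2,\dots,m\}}(\delta_0-\upsilon_S).$$

Its total variation is bounded in terms of $m$.

**Lemma 1.** If $Y_1,\dots,Y_m$ are jointly stationary fields with finite $m$th moments, then

$$\int\mathbb E\prod_iY_i[t_i]\,d\sigma(t)=\int\mathrm{cum}(Y_1[t_1],\dots,Y_m[t_m])\,d\sigma(t).$$

*Proof.* Expand the moment as a sum, over partitions, of products of cumulants. A partition with at least two blocks has a block $S$ not containing $1$. Its term is unchanged when all $t_i$ with $i\in S$ are shifted together. The factor $\delta_0-\upsilon_S$ therefore annihilates it. ∎

This is an exact, finite-window form of the classical device of avoiding frequency tuples with a vanishing partial sum [16]. The left side is linear in the law of the fields. We may therefore apply the identity conditionally on the gains and then average, without estimating any gain.

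## III. Factor Analysis at High Resolution

### A. Problem Setup

In (1), let $Z_{s,l}=\psi_l*W_{s,l}$. The kernels $\psi_l$ follow (3), with arbitrary $P_l\in\mathcal P$ and independent phases, and are shared by all signals. The innovations of source $l$ are copies of a variable $W_l$. The gain vectors $a_s\in\mathbb R^r$ are copies of a vector $a$, whose coordinates may be dependent. Phases, innovations and gain vectors are all independent. The laws of $W_l$ and $a$ are fixed and have a finite exponential moment.

We observe $X_1,\dots,X_n$ on $\Omega$, where

$$n=\lceil\epsilon^{-\nu}\rceil=\lceil(M/N)^{d\nu}\rceil$$

for a fixed $\nu>0$. Fix an integer $k>\mu+1$. Call source $l$ *visible* if

$$\kappa_m(W_l)\,\mathbb Ea_l^m\ne0\quad\text{for some integer }m\in(\mu+1,k].$$

Every non-Gaussian source with nonzero gain is visible for some $k$. Otherwise, the difference of two independent copies of $W_l$ would have finitely many nonzero cumulants. It would be Gaussian by Marcinkiewicz's theorem, and so would $W_l$ by Cramér's theorem.

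For the rest of this section, let $\nu>k$, $L=\lfloor N/2^{k+3}\rfloor$, and $\mu+1<m\le k$. Then $q$ is comparable to $p$. All probability bounds are uniform over the spectra.

### B. Cumulant Estimation

For $x\in\mathbb R^D$, let $|x|_*$ be the largest modulus of its discrete Fourier transform on $\mathbb T$, so that $\|x\|\le|x|_*$. Our test vectors are

$$\mathcal F=\{x\in\mathbb R^D:|x|_*\le\lambda\}.$$

For $\alpha=(l,j)$, define the *patch*

$$b_\alpha=\sqrt{J/q}\,(\psi_l[j+h])_{h\in D}.$$

Filtering a signal by $x$ gives

$$X_{s,x}[t]:=\sum_{h\in D}x[h]X_s[t+h]=\sqrt{q/J}\sum_{l,j}a_{s,l}\langle x,b_{l,t-j}\rangle W_{s,l}[j].$$

For $\mathbf x=(x_1,\dots,x_m)$, put $Y_{l,i}[j]=\langle x_i,b_{l,j}\rangle$ and

$$\Lambda(y_1,\dots,y_m)=\int\sum_{j\in\mathbb T}\prod_iy_i[j+t_i]\,d\sigma(t),\qquad \gamma_l=\frac{\kappa_m(W_l)}n\sum_sa_{s,l}^m.$$

Lemma 1 and the additivity of cumulants give

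$$A_m(\mathbf x):=\sum_l\gamma_l\Lambda(Y_{l,1},\dots,Y_{l,m})=\frac{(J/q)^{m/2}}n\sum_s\int\mathbb E_W\prod_iX_{s,x_i}[t_i]\,d\sigma(t), \tag{5}$$

where $\mathbb E_W$ averages over the innovations only.

Let $\chi_0$ be a compactly supported, piecewise polynomial $C^2$ function equal to the identity on $[-1,1]$. Put $\chi(y)=\lambda^5\chi_0(y/\lambda^5)$. We estimate (5) by

$$\widehat A_m(\mathbf x)=\frac{(J/q)^{m/2}}{nq}\sum_s\sum_{j\in D}\int\prod_i\chi\big(X_{s,x_i}[j+t_i]\big)\,d\sigma(t). \tag{6}$$

By the choice of $L$, this uses only samples in $\Omega$.

**Lemma 2.** With probability $1-o(1)$,

$$\sup_{\mathbf x\in\mathcal F^m}|\widehat A_m(\mathbf x)-A_m(\mathbf x)|\lesssim\epsilon^{-m/2}n^{-1/2}\le N^{-c}.$$

*Proof.* Condition on the phases and gains. We may assume that all $|a_{s,l}|\le\lambda^2$. For $x\in\mathcal F$, the variable $X_{s,x}[t]$ is a linear form in the innovations whose coefficient vector has norm at most $\sqrt r\lambda^3$. By Bernstein's inequality, its modulus exceeds $\lambda^5$ with probability $O(e^{-c\lambda^2})$. Hence

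$$\mathbb E_W\widehat A_m(\mathbf x)=A_m(\mathbf x)+O(e^{-c\lambda^2}).$$

Condition also on all innovations having modulus at most $\lambda^2$, an event of probability $1-O(e^{-c\lambda^2})$. This preserves their independence. It also preserves the last estimate, since $|\widehat A_m|\le N^C$.

Let $\Psi(y)=\prod_i\chi(y_i)$. Its Hessian has norm $\lesssim1$ and is supported where $\|y\|\lesssim1$. So for $\Psi_0(y)=\lambda^C(1+\|y\|^2)^{1/2}$ and suitable $C$, both $\Psi_0\pm\Psi$ are convex. Writing

$$\Psi\,d\sigma=(\Psi\,d\sigma+\Psi_0\,d|\sigma|)-\Psi_0\,d|\sigma|$$

expresses the double sum in (6) as a difference of two convex functions of the innovations.

The linear map from the innovations to $(X_{s,x}[t])_{s,t}$ has operator norm at most $\sqrt{rB}\lambda^3$. Both convex functions therefore have Lipschitz constant $\lesssim\sqrt{nq}$. By convex concentration, the double sum deviates from its mean by $\lesssim\sqrt{nq}\sqrt q$, except with probability $Ce^{-c\lambda^2q}$. This is the claimed bound for fixed $\mathbf x$.

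Finally, $A_m$ and $\widehat A_m$ are $N^C$-Lipschitz in $\mathbf x$. For any fixed $C'$, the set $\mathcal F^m$ has an $N^{-C'}$-net of size $e^{O(\lambda q)}$. A union bound completes the proof. ∎

The same argument applies to the sample autocovariances

$$\widehat R_{X_s}[h]=q^{-1}\sum_{j\in D}X_s[j]X_s[j+h].$$

Take one signal, two factors, $x_1=x_2=\delta_0$, a point mass in place of $\sigma$, and failure probability $Ce^{-c\lambda^2}$. Let $R_l$ be the autocovariance of source $l$. With probability $1-o(1)$ no sample is clipped by $\chi$, and

$$\max_s\max_{\|h\|_\infty\le\sqrt N}\Big|\widehat R_{X_s}[h]-\sum_la_{s,l}^2R_l[h]\Big|\lesssim q^{-1/2}. \tag{7}$$

### C. Patch Structure

The patches need not be close to orthogonal, but they have an approximate dual system. Define $\tilde\psi_l$ by (3), with the same phases and with $1/P_l$ in place of $P_l$. Let $\tilde b_\alpha$ be its patches.

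**Lemma 3.** With probability $1-o(1)$, the following hold for all indices:

- (a) $\|\psi_l\|_\infty\le\lambda J^{-1/2}$, and $|\langle\psi_l,\psi_{l'}[\cdot+h]\rangle|\le\lambda J^{-1/2}$ for $l\ne l'$.
- (b) $b_\alpha,\tilde b_\alpha\in\mathcal F$.
- (c) $|\langle\tilde b_\alpha,b_{\alpha'}\rangle-\delta_{\alpha\alpha'}|\lesssim q^{-1/2}$ and $\big|\|b_\alpha\|^2-1\big|\lesssim q^{-1/2}$.

*Proof.* We use (4), which also holds for $\tilde\psi_l$, with Gaussian concentration and a union bound over $N^C$ events. The entries and inner products in (a) have means $O(1/J)$ and are $CJ^{-1/2}$-Lipschitz. Each Fourier coefficient in (b) has mean $O(\sqrt{q/J})$ and is $C$-Lipschitz.

For (c), equation (3) gives $\mathbb E\langle\tilde b_\alpha,b_{\alpha'}\rangle=\delta_{\alpha\alpha'}+O(1/J)$ and $\mathbb E\|b_\alpha\|^2=1$. The norms $\|b_\alpha\|$ and $\|\tilde b_\alpha\pm b_{\alpha'}\|$ are $Cq^{-1/2}$-Lipschitz and have bounded second moments. Their squares thus deviate from their means by $\lesssim q^{-1/2}$. Polarization gives (c). ∎

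Next we show that, for every choice of test vectors, only a few of the $rJ$ patches contribute to $A_m$. This is where $m>\mu+1$ is needed. Write $\gamma_\alpha=\gamma_l$ for $\alpha=(l,j)$.

**Lemma 4.** With probability $1-o(1)$, the following holds for all $\mathbf x\in\mathcal F^m$. The set $\mathcal I=\{\alpha:|\langle x_3,b_\alpha\rangle|>\tau\}$ satisfies

$$|\mathcal I|\lesssim\tau^{-2},\qquad\sum_{\alpha\in\mathcal I}\langle x_1,b_\alpha\rangle^2\lesssim1,$$

and

$$\Big|A_m(\mathbf x)-\sum_{\alpha\in\mathcal I}\gamma_\alpha\prod_i\langle x_i,b_\alpha\rangle\Big|\lesssim\tau.$$

*Proof.* Put $\eta=(J/q^{m-1})^{1/2}+q^{-1/2}$, so that $\eta\le N^{-c}$. Fix $\mathbf x$ and $l$, and write $Y_i=Y_{l,i}$. By (4), each $Y_i$ is a $C\lambda q^{-1/2}$-Lipschitz function of a Gaussian vector $G$, with values in $\ell^2(\mathbb T)$.

We first describe typical phases. As functions of the random phases, the $Y_i$ are jointly stationary. Each is a constant plus a sum of independent symmetric terms, one for each pair $\pm\xi$. The constant and the terms have size $\lesssim(Jq)^{-1/2}$. The joint cumulants of order $m$ therefore vanish for odd $m$ and are $\lesssim J(Jq)^{-m/2}$ for even $m$. Lemma 1 gives $|\mathbb E\Lambda(Y)|\lesssim q^{-2}$.

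Every fixed moment norm of $Y_i[j]$ is $\lesssim q^{-1/2}$. Each partial derivative of $\Lambda$ is a $\sigma$-integral of products of $m-1$ such entries. The Poincaré inequality then gives

$$\mathrm{Var}\,\Lambda(Y)\lesssim q^{-1}Jq^{-(m-1)}.$$

Consequently, the set $\mathcal A$ of values of $G$ for which

$$|\Lambda(Y)|\le\eta,\qquad\max_i\|Y_i\|_\infty\le\lambda^2q^{-1/2} \tag{8}$$

has probability at least $1/2$.

Except with probability $e^{-\lambda^2q/2}$, the vector $G$ lies within $\lambda\sqrt q$ of $\mathcal A$. In that case $Y_i=Y_i^0+y_i$, where $Y^0$ satisfies (8) and $\|y_i\|\lesssim1$. Expand $\Lambda(Y)$ by multilinearity.

- The term with no $y_i$ is at most $\eta$ in modulus.
- A term with exactly one $y_i$ is $\lesssim\sqrt J\,q^{-(m-1)/2}$, by Cauchy–Schwarz.
- A term with at least two $y_i$ and at least one $Y_i^0$ is $\lesssim q^{-1/2}$. Use the $\ell^2$ norm for two of the $y_i$ and the maximum norm for the other factors.

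It remains to consider $\Lambda(y)$. The measure $\sigma-\delta_0$ is a signed sum of boundedly many measures $\upsilon_S*\pi$, with $\pi$ a probability measure. For $t$ in the support of $\pi$, put

$$f[j]=\prod_{i\notin S}|y_i[j+t_i]|,\qquad f'[j]=\prod_{i\in S}|y_i[j+t_i]|.$$

Both products are nonempty, so both have $\ell^2$ norm $\lesssim1$. As $m\ge3$, one has at least two factors and hence $\ell^1$ norm $\lesssim1$. Applying Cauchy–Schwarz in $h$ to the other gives

$$q^{-1}\sum_{h\in D}\sum_jf[j]f'[j+h]\lesssim q^{-1/2}.$$

We conclude that

$$\Big|\Lambda(Y)-\sum_j\prod_iy_i[j]\Big|\lesssim\eta,\qquad\|Y_i-y_i\|_\infty\lesssim\eta,\qquad\|y_i\|\lesssim1. \tag{9}$$

By a union bound, such $y_i$ exist for every $l$ and every point of the net used in Lemma 2. Using the nearest net point extends (9) to all $\mathbf x\in\mathcal F^m$.

Now index the entries of the $y_i$ by $\alpha$. On $\mathcal I$ we have $|y_3[\alpha]|\ge\tau/2$, which bounds $|\mathcal I|$. Off $\mathcal I$ we have $|y_3[\alpha]|\le2\tau$, so these indices contribute $\lesssim\tau$ to the sum in (9). On $\mathcal I$, replacing $y_i[\alpha]$ by $\langle x_i,b_\alpha\rangle$ costs $\lesssim\eta\tau^{-2}\le\tau$, both in this sum and in $\sum_{\mathcal I}y_1[\alpha]^2$. The $\gamma_l$ are bounded with probability $1-o(1)$, and the claims follow. ∎

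### D. Power Spectrum Estimators

We detect patches by looking for rank-one slices of a cumulant tensor, an idea familiar from source separation [10]. We then join them through their overlaps, as in shotgun assembly [17].

Call $u\in\mathcal F$ *accepted* if $\big|\|u\|-1\big|\le\tau$ and there are $m\in(\mu+1,k]$, vectors $x_3,\dots,x_m\in\mathcal F$ and a number $\gamma$ with $1/\lambda\le|\gamma|\le\lambda$ such that

$$\big|\widehat A_m(x_1,\dots,x_m)-\gamma\langle x_1,u\rangle\langle x_2,u\rangle\big|\le\tau^{1/2}\quad\text{for all }x_1,x_2\in\mathcal F. \tag{10}$$

A *candidate* is a unit vector $\varphi\in\mathbb R^{\mathbb T}$ whose patches are all accepted. Choose a maximal family of candidates such that $\max_h|\langle\varphi,\varphi'[\cdot+h]\rangle|\le1/2$ for distinct members. For each member, return

$$\widehat P=\min(|\hat\varphi|^2,\lambda),$$

where $\hat\varphi$ is the discrete Fourier transform. The conditions are semialgebraic, so the choices can be made measurably. The procedure does not require $r$, $B$, or the laws of the gains and innovations.

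To estimate the spectrum of an individual signal, let $\widehat R_l$ be the autocovariance corresponding to $\widehat P_l$. Fit $\widehat R_{X_s}$ by $\sum_l\hat w_{s,l}\widehat R_l$ in least squares on the lags $\|h\|_\infty\le\sqrt N$, and return $\sum_l\hat w_{s,l}\widehat P_l$.

**Theorem 1.** Let $\nu>k$. Uniformly over $P_1,\dots,P_r\in\mathcal P$, the following hold with probability $1-o(1)$ over the phases and the data.

(a) The procedure returns exactly one spectrum for each visible source, and no others. After relabeling,

$$\mathrm{MAE}(\widehat P_l,P_l)\lesssim\tau^{1/4}\to0.$$

(b) Suppose that all sources are visible and that the Gram matrix of the vectors $(R_l[h])_{\|h\|_\infty\le\sqrt N}$ has smallest eigenvalue at least a fixed $c_0>0$. Then

$$\max_s\mathrm{MAE}\Big(\sum_l\hat w_{s,l}\widehat P_l,\ \sum_la_{s,l}^2P_l\Big)\lesssim\tau^{1/8}\to0.$$

*Proof.* Work on the events of Lemmas 2–4 and (7). By Chebyshev's inequality, we may also assume $|\gamma_l-\kappa_m(W_l)\mathbb Ea_l^m|\le N^{-c}$ for every $l$ and $m$.

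First, every patch $b_\alpha$ of a visible source is accepted. Choose an order $m$ witnessing visibility, $\gamma=\gamma_\alpha$, and $x_3=\dots=x_m=\tilde b_\alpha$. Lemma 3 gives $\mathcal I=\{\alpha\}$. The left side of (10) is then $\lesssim\tau$ by Lemmas 2–4. Thus each visible $\psi_l$ is a candidate.

Conversely, let $u$ be accepted, and put $c_\alpha=\gamma_\alpha\prod_{i\ge3}\langle x_i,b_\alpha\rangle$. The set $\mathcal I$ depends only on $x_3$, so for all $x_1,x_2\in\mathcal F$,

$$\Big|\sum_{\alpha\in\mathcal I}c_\alpha\langle x_1,b_\alpha\rangle\langle x_2,b_\alpha\rangle-\gamma\langle x_1,u\rangle\langle x_2,u\rangle\Big|\le2\tau^{1/2}. \tag{11}$$

Take $x_1=x_2=u$. Since $\sum_{\mathcal I}\langle u,b_\alpha\rangle^2\lesssim1$, some $\alpha\in\mathcal I$ has $|c_\alpha|\ge\lambda^{-C}$. As $|c_\alpha|\lesssim|\gamma_\alpha|$, this patch belongs to a visible source.

Now take $x_2=\tilde b_\alpha$. Replacing $\langle\tilde b_\alpha,b_{\alpha'}\rangle$ by $\delta_{\alpha\alpha'}$ in (11) costs $\lesssim\tau^{-2}q^{-1/2}$. Hence

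$$w=c_\alpha b_\alpha-\gamma\langle\tilde b_\alpha,u\rangle u$$

satisfies $|\langle x_1,w\rangle|\le3\tau^{1/2}$ for all $x_1\in\mathcal F$. Since $|w|_*\lesssim1$, choosing $x_1$ proportional to $w$ gives $\|w\|\lesssim\tau^{1/4}$. Both $u$ and $b_\alpha$ have norm $1+O(\tau)$, so

$$\|u\mp b_\alpha\|\lesssim\tau^{1/4}$$

for one choice of sign.

Let $\varphi$ be a candidate with patches $u_j$. We have found indices $\alpha(j)$ and signs $\varsigma_j$ with $\|u_j-\varsigma_jb_{\alpha(j)}\|\lesssim\tau^{1/4}$. Let $e$ be a coordinate vector. Away from one face of $D$, the patch $u_{j+e}$ is a shift of $u_j$, and the same holds for true patches. On that face, true patches have norm $\lesssim N^{-1/2}$ by Lemma 3(a). Therefore

$$\|\varsigma_{j+e}b_{\alpha(j+e)}-\varsigma_jb_{\alpha(j)+e}\|\lesssim\tau^{1/4},$$

where $(l,j)+e=(l,j+e)$. Pairing with $\tilde b_{\alpha(j+e)}$ forces $\alpha(j+e)=\alpha(j)+e$ and $\varsigma_{j+e}=\varsigma_j$.

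The grid is connected, so $\alpha(j)=(l,j+j_0)$ for a single $l$ and $j_0$, with a single sign $\varsigma$. It follows that

$$\|\varphi-\varsigma\psi_l[\cdot+j_0]\|^2=J^{-1}\sum_j\|u_j-\varsigma b_{l,j+j_0}\|^2\lesssim\tau^{1/2}.$$

Candidates for the same source thus have maximal cross-correlation $1-o(1)$. For different sources it is $o(1)$, by Lemma 3(a). The maximal family therefore has exactly one member per visible source. Parseval's identity and Cauchy–Schwarz give the error in (a), and clipping at $\lambda\ge B$ does not increase it.

For (b), Parseval's identity gives

$$\|\widehat R_l-R_l\|^2\le\lambda\,\mathrm{MAE}(\widehat P_l,P_l)\lesssim\tau^{1/4}.$$

By (7), the response in each regression has error $\lesssim N^{-d/4}$ in norm. The design has smallest singular value bounded below, and all $a_{s,l}^2\lesssim1$. Hence $|\hat w_{s,l}-a_{s,l}^2|\lesssim\tau^{1/8}$, which with (a) proves (b). ∎

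The proof also recovers the kernels, up to sign and shift. Part (a) needs no separation between the spectra and allows additional Gaussian sources.

## IV. The Resolution Limit

We now show that the exponent cannot be improved. Let $V_1,\dots,V_r$ be sub-Gaussian variables with mean zero and variance one, such that

$$\kappa_m(V_l)=0\quad\text{for }\mu+1\le m<k. \tag{12}$$

This condition is empty when $\mu$ is not an integer and $k=\lfloor\mu\rfloor+2$. Take the innovations to be

$$W_l=\theta V_l+\sqrt{1-\theta^2}\,\mathcal N, \tag{13}$$

where $\mathcal N$ is an independent standard Gaussian variable and $\theta>0$ is a sufficiently small constant, independent of $N$.

Cumulants of order below $\mu+1$ have too few entries to determine the spectra. Those of order at least $k$ are too weak to measure. We make this precise by combining a covering bound on information [18] with a moment comparison of likelihoods, as used in multi-reference alignment [19].

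### A. Random Spectra

Let $\omega$ be a Lipschitz function with values in a compact subinterval of $(1/B,B)$ and with $\mathbb E\omega(\mathcal N)=1$. For each source, assign independent copies of $\omega(\mathcal N)$ to the sets $\{\xi,-\xi\}$. Divide the resulting function by its average to obtain $P_l$.

Let $G$ collect the Gaussian variables generating the spectra and the phases. Then $P_l$ is $C$-Lipschitz in $G$, and (4) continues to hold. Define

$$T_{l,m}[t_1,\dots,t_m]=\sum_{j\in\mathbb T}\prod_i\psi_l[t_i-j],\qquad t_i\in\Omega.$$

Let $T_m^0$ be $J^{1-m/2}$ times the $m$th moment tensor of a standard Gaussian vector on $\Omega$.

**Lemma 5.** For fixed $m\ge3$, we have $\mathbb E\|T_{l,m}-T_m^0\|^2\le CJ\epsilon^m$.

*Proof.* The entries of $\psi_l$ have moment norms $O(J^{-1/2})$. By (4) and the Poincaré inequality, each entry of $T_{l,m}$ has variance at most $CJ^{-1}\cdot J\cdot J^{-(m-1)}=CJ^{1-m}$.

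Given $P_l$, the field $\sqrt J\psi_l$ is stationary and is a sum of $O(J)$ independent terms of size $O(J^{-1/2})$. Its mean and its cumulants of order at least three are $O(J^{-1/2})$. Its covariance is $R_l[h]+O(1/J)$. Moreover, $|R_l[h]|\le R_l[0]=1$, and $\mathbb E|R_l[h]|\le CJ^{-1/2}$ for $h\ne0$.

The moment–cumulant formula now shows that each entry of $\mathbb ET_{l,m}-T_m^0$ is $O(J^{(1-m)/2})$. Summing over the $p^m$ entries proves the claim. ∎

Fix $m_0\ge k$ with $J\epsilon^{m_0/3}\le J^{-k}$ for large $N$. Let $\mathcal G$ be the event that, for all $l$ and $3\le m\le m_0$,

$$P_l\in\mathcal P,\qquad\|\psi_l\|_\infty\le\lambda J^{-1/2},\qquad\|T_{l,m}-T_m^0\|^2\le\lambda J\epsilon^m. \tag{14}$$

It has probability $1-o(1)$. Our prior is the law of $G$ conditioned on $\mathcal G$.

We have $T_m^0=0$ for odd $m$ and $\|T_m^0\|^2\le Cp^{m/2}J^{2-m}$ for even $m$. Thus, on $\mathcal G$ and for $3\le m\le m_0$,

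$$\|T_{l,m}\|^2\lesssim J\epsilon^m\ \text{ if }\mu<2,\qquad\|T_{l,m}\|^2\lesssim p^{-1}\ \text{ if }\mu\ge2. \tag{15}$$

Let $Q$ record the entries of all $T_{l,m}$ with $2\le m<\mu+1$, rounded to multiples of $J^{-2k}$. These entries lie in $[-1,1]$ and depend only on differences of the $t_i$. The entropy of $Q$ therefore satisfies

$$H(Q)\lesssim p^{\lceil\mu\rceil-1}\le JN^{-c}. \tag{16}$$

### B. Information in One Signal

**Lemma 6.** Assume (12) and (13). If $X$ is one signal restricted to $\Omega$, then uniformly in its gain vector $a$, the mutual information satisfies

$$I(G;X\mid Q)\lesssim J\epsilon^k.$$

*Proof.* The case $a=0$ is trivial, so rescale to $\|a\|=1$. Fix a value of $Q$. Let $\Sigma$ be the covariance of $X$ for one choice of $G\in\mathcal G$ with this value. The eigenvalues of $\Sigma$ lie in $[1/B,B]$. For any $G\in\mathcal G$ with the same value of $Q$, write

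$$U=\Sigma^{-1/2}X=\sum_\alpha v_\alpha W_\alpha,$$

where the $W_\alpha$ are the $rJ$ innovations. By (14), $\|v_\alpha\|^2\lesssim\epsilon$.

Let $K_2=\sum_\alpha v_\alpha v_\alpha^{\mathsf T}-\mathrm{Id}$. The rounding gives $\|K_2\|\le CJ^{-k}$. For $m\ge3$, let

$$K_m=\sum_la_l^m\kappa_m(W_l)(\Sigma^{-1/2})^{\otimes m}T_{l,m} \tag{17}$$

be the cumulant tensors of $U$. Put $\mathcal K=J^{-k}+\sum_{m=3}^{m_0}\|K_m\|^2$.

Let $f$ be the density of $U$ relative to the standard Gaussian measure $\Gamma$. With the bilinear product $z\cdot w=\sum_iz_iw_i$ on $\mathbb C^p$, define

$$F(z)=e^{-z\cdot z/2}\,\mathbb E_We^{z\cdot U}=e^{z\cdot K_2z/2}\prod_{\alpha=(l,j)}g_l(\theta\,v_\alpha\cdot z),\qquad g_l(t)=e^{-t^2/2}\mathbb Ee^{tV_l}.$$

The map $f\mapsto F$ sends normalized Hermite polynomials to normalized monomials. It is therefore an isometry from $L^2(\Gamma)$ onto the entire functions that are square integrable against $\pi^{-p}e^{-\|z\|^2}$. This is the Bargmann transform. We write $\mathbb E_z$ for integration against this weight. Since $F$ determines the characteristic function of $U$, finiteness of $\mathbb E_z|F|^2$ implies $f\in L^2(\Gamma)$.

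Let $\mathcal E=\{z:\max_\alpha|v_\alpha\cdot z|<\epsilon^{1/3}\}$. Its complement has probability at most $e^{-N^c}$. Fix $\rho\ge1$. On $\mathcal E$, Taylor expansion of each $\log g_l$ gives

$$\log F(\rho z)=\Pi(\rho z)+O(J^{-k}),\qquad\Pi(z)=\sum_{m=2}^{m_0}\frac{K_m\cdot z^{\otimes m}}{m!}. \tag{18}$$

The gradient of the remainder is also $O(J^{-k})$.

We claim that, for $\theta$ small enough in terms of $\rho$ and the laws of the $V_l$,

$$\log\mathbb E_z|F(\rho z)|^4\le C\mathcal K. \tag{19}$$

Since $V_l$ is sub-Gaussian, $\log|g_l(t)|\le C|t|^2$ on $\mathbb C$. Interpolate between these two functions using a smooth cutoff supported in a disc where $g_l\ne0$. This gives a smooth majorant $\bar g_l\ge\log|g_l|$ with bounded Hessian and with equality near zero. Set

$$\Phi(z)=\tfrac12\rho^2\,\mathrm{Re}(z\cdot K_2z)+\sum_{\alpha=(l,j)}\bar g_l(\theta\rho\,v_\alpha\cdot z)\ \ge\ \log|F(\rho z)|.$$

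Because $\sum_\alpha v_\alpha v_\alpha^{\mathsf T}\preceq2\,\mathrm{Id}$, the real Hessian of $\Phi$ has operator norm at most $C\theta^2\rho^2+o(1)\le1/4$. The log-Sobolev inequality thus applies to the measure proportional to $e^{4\Phi-\|z\|^2}$. Taking the Gaussian weight as the other measure gives

$$\log\mathbb E_ze^{4\Phi}\le4\,\mathbb E_z\Phi+8\,\mathbb E_z\|\nabla\Phi\|^2.$$

On $\mathcal E$, we have $\Phi=\mathrm{Re}\log F(\rho z)$. Off $\mathcal E$, the functions $\Phi$, $\Pi$ and their gradients are bounded by polynomials in $N$ and $\|z\|$, so this region contributes negligibly. Monomials of positive degree have mean zero, and distinct monomials are orthogonal. By (18), $\mathbb E_z\Phi=O(J^{-k})$ and $\mathbb E_z\|\nabla\Phi\|^2\le C\mathcal K$. This proves (19).

Suppose first that $\mu<2$. By (12), $K_m=0$ for $3\le m<k$, so (15) gives $\mathcal K\lesssim J\epsilon^k$. The information is at most the average over $G$ of $\int f\log f\,d\Gamma$. By Jensen's inequality and (19),

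$$\int f\log f\,d\Gamma\le\log\int f^2\,d\Gamma\le C\mathcal K,$$

as required.

Now suppose that $\mu\ge2$. Then $\mathcal K\lesssim p^{-1}$, so $\mathbb E_z|F|^4\le2$. Put $\beta=2k\mu$. Hypercontractivity and (19) with $\rho=\sqrt{\beta-1}$ give

$$\|f-1\|_{L^\beta(\Gamma)}^2\le\mathbb E_z|F(\rho z)|^2-1\lesssim p^{-1}. \tag{20}$$

Let primes denote a second $G\in\mathcal G$ with the same value of $Q$. On $\mathcal E\cap\mathcal E'$, equation (18) gives

$$|F-F'|\le(|F|+|F'|)(|\Pi-\Pi'|+CJ^{-k}).$$

Apply Cauchy–Schwarz on this set and on its complement, and hypercontractivity to the polynomial $\Pi-\Pi'$. This yields

$$\|f-f'\|_{L^2(\Gamma)}^2\le C\sum_{m=2}^{m_0}\|K_m-K_m'\|^2+CJ^{-k}\lesssim J\epsilon^k. \tag{21}$$

For the last step, orders $m<\mu+1$ are controlled by the rounding. Orders $\mu+1\le m<k$ vanish by (12), and orders $m\ge k$ are controlled by (14) and (17).

Let $\mathbb E_G$ average over $G$ given $Q$, and put $\bar f=\mathbb E_Gf$. Pointwise, for every $t>0$,

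$$\mathbb E_G\,f\log(f/\bar f)\le\mathbb E_G\big[f\log(f/t)-f+t\big]\le\mathbb E_G(f-t)^2/t.$$

Take $t=\bar f$ where $\bar f\ge1/2$. Elsewhere take $t=1$, and use $1\le(2|\bar f-1|)^{\beta-2}$ with Hölder's inequality. After integration, the information is at most

$$2\,\mathbb E_G\|f-\bar f\|_{L^2(\Gamma)}^2+2^{\beta-2}\,\mathbb E_G\|f-1\|_{L^\beta(\Gamma)}^\beta.$$

By (20) and (21), this is $\lesssim J\epsilon^k+p^{-k\mu}\lesssim J\epsilon^k$. ∎

### C. Minimax Error

Define

$$\mathcal R_N=\inf_{\widehat P_1,\dots,\widehat P_r}\ \sup_{P_1,\dots,P_r\in\mathcal P}\mathbb E\min_\pi\max_l\mathrm{MAE}(\widehat P_{\pi(l)},P_l),$$

where $\pi$ ranges over permutations and the expectation includes the phases. The constant guess $1/B$ has error exactly $1-1/B$ for every spectrum in $\mathcal P$.

**Theorem 2.** Assume (12) and (13), and let $\nu<k$. Then $\mathcal R_N\to1-1/B$ for every gain law. This remains true if the estimator is given the innovation laws and all the gains.

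*Proof.* Include the gains in the data. Given $G$ and the gains, the signals are independent. The chain rule, (16) and Lemma 6 give

$$I(G;\text{data})\le H(Q)+\sum_sI(G;X_s|_\Omega\mid Q,a_s)\lesssim JN^{-c}+nJ\epsilon^k.$$

Since $\nu<k$, the information is $o(J)$.

The expected divergence of the posterior from the standard Gaussian law equals $I(G;\text{data})+\log(1/\mathbb P(\mathcal G))=o(J)$. Apply the transport inequality conditionally on the data. It produces a standard Gaussian vector $G'$, independent of the data, with $\mathbb E\|G-G'\|^2=o(J)$. The spectrum $P_1'$ generated by $G'$ then satisfies

$$\mathbb E\,\mathrm{MAE}(P_1,P_1')\to0.$$

For any fixed $\widehat P$, the quantity $\mathrm{MAE}(\widehat P,P_1')$ is $CJ^{-1/2}$-Lipschitz in $G'$. Its mean is at least $\min_t\mathbb E|\omega(\mathcal N)-t|-o(1)$, uniformly in $\widehat P$, because the normalizing average tends to one. By concentration, the same lower bound holds for the best of $r$ guesses. Hence

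$$\liminf\mathcal R_N\ge\min_t\mathbb E|\omega(\mathcal N)-t|.$$

Finally, let the law of $\omega(\mathcal N)$ approach the two-point law with mass $1/(B+1)$ at $B$ and the remaining mass at $1/B$. This law has mean one, and the right side tends to $1-1/B$. The constant guess gives the reverse inequality. ∎

**Corollary.** Let $\mu>1$ be a non-integer and $k=\lfloor\mu\rfloor+2$. Suppose that (13) holds and that $\kappa_k(W_l)\mathbb Ea_l^k\ne0$ for all $l$. Then

$$\lim_{N\to\infty}\mathcal R_N=\begin{cases}1-1/B,&\nu<k,\\0,&\nu>k.\end{cases}$$

For symmetric innovations, the same statement holds with $k$ the least even integer above $\mu+1$.

*Proof.* In both cases (12) holds, so Theorem 2 gives the first limit. For the second, apply Theorem 1 and clip the estimates at $B$. Return the constant guess if the number of estimates is not $r$. ∎

This proves (2). Equivalently, with $n=N^{dt}$ signals and nonvanishing cumulants and gain moments, the critical resolution exponent is

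$$\mu^*(t)=\max_{k\ge3}\min\{k-1,\ 1+t/k\}=\sqrt t+O(1).$$

This function has plateaus. For example, it equals $2$ throughout $3\le t\le4$, where the third cumulant has been exhausted and the fourth is still too weak to be useful.

## V. Conclusion

We have shown that the window size does not fix the resolution of power spectrum factor analysis. For non-Gaussian sources with generic phases, polynomially many short signals determine arbitrary spectra of bounded dynamic range at any polynomially finer resolution, despite unknown gains. The required exponent is sharp in the worst case over innovation laws, and the minimax error passes from its trivial value to zero across the threshold.

The estimator uses exhaustive search, and we do not know whether the threshold can be reached in polynomial time. Also open are the behavior at integer $\mu$ and the lower bound for innovations outside the class (13).
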